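\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Bn}{\mathfrak{B}_n}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On a Tardos-type theorem for quadratic programs with combinatorially preconditioned Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
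\maketitle

\begin{abstract}
We extend Tardos's theorem on linear programming to convex quadratic programming (QP) problems whose Hessian $Q$ is nonseparable but spectrally close to a combinatorial matrix. Suppose that the constraint matrix is integral and that $B^TWB\preceq Q\preceq KB^TWB$ for some integer matrix $B$ and positive diagonal matrix $W$, neither of which need be known. We solve the problem exactly in a number of arithmetic operations that is polynomial in the dimensions, in $\log K$, and in the bit lengths of the entries of the two integer matrices. The bound does not involve $W$, the bit length of $Q$, the linear costs or the right-hand side. In particular, every convex QP over the Birkhoff polytope $\Bn$ can be solved exactly in ${\rm poly}(n,\log(2/\delta))$ operations once the diagonal of its Hessian is multiplied by $1+\delta$, where $0<\delta\le1$. The theorem also holds for affine variational inequalities with an analogous preconditioner. The algorithm combines weighted projections with Newton steps defined by the HS-Jacobian. Its analysis shows that the distances from the solution to all possible Newton iterates have only polynomially many orders of magnitude. The same fact bounds the number of iterations of the semismooth Newton method of Li, Sun and Toh for augmented Lagrangian subproblems over $\Bn$, when its linear systems are solved exactly.
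\end{abstract}

\noindent\textbf{Keywords:} Convex quadratic programming, strongly polynomial algorithm, Birkhoff polytope, generalized Jacobian, Newton's method

\noindent\textbf{AMS subject classifications:} 90C20, 90C33, 90C60, 49M15.

\section{Introduction}

Let $D=\{x\in\R^n\mid Ax\ge b\}$ be a polyhedral convex set with $A\in\Z^{m\times n}$. We study the exact solution of the convex quadratic programming (QP) problem
\begin{equation}\label{eq:QP}
\min\Big\{\frac12\ip{x}{Qx}+\ip{c}{x}\ \Big|\ x\in D\Big\},
\end{equation}
where $Q$, $b$ and $c$ are rational and $Q$ is symmetric and positive semidefinite. A basic example of $D$ is the Birkhoff polytope $\Bn$ of $n\times n$ doubly stochastic matrices. Symmetry plays no role in our method, so we treat the more general problem
\begin{equation}\label{eq:VI}
\mbox{find } x\in D \mbox{ such that } \ip{Qx+c}{x'-x}\ge0\quad\forall\,x'\in D .
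\end{equation}

Li, Sun and Toh \cite{LST} proposed to solve QP problems over $\Bn$ by means of the Euclidean projector and one of its generalized Jacobians in the sense of Han and Sun \cite{HS}. This HS-Jacobian is the orthogonal projector onto the null space of the active constraints. Their experiments suggest that a general QP is easy once these two objects are available. The known theory explains this only near the solution. It gives superlinear convergence \cite{LST}, recently also for degenerate projection problems \cite{HILW,DFL}, and finite termination \cite{FK}. The neighborhood in which these results apply can be arbitrarily small, depending on the data. We ask whether projections and Newton steps solve \eqref{eq:QP} exactly in a number of steps that does not depend on the numerical data.

For linear programming, Tardos \cite{Tardos} obtained an operation count that depends on $A$ alone. Granot and Skorin-Kapov \cite{GSK} extended her method to strictly convex QP, with a bound that also depends on the bit length of $Q$. For diagonal $Q$ this dependence was removed by V\'egh \cite{Vegh} under network constraints, and recently by Cui, Li and Miao \cite{CLM} for all integer matrices $A$. The last paper closes by asking which nonseparable objectives allow the same conclusion. Some classes are known when $D$ is a box; see Pang and Han \cite{PH}. An unrestricted answer would give a strongly polynomial algorithm for all linear programs, since nonnegative least squares is a special case of \eqref{eq:QP}.

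We answer the question for Hessians that can be preconditioned combinatorially. Let $B$ be an integer matrix with $n$ columns, let $W$ be a positive diagonal matrix, and write $\norm{v}_W^2=\ip{v}{Wv}$. We call $(B,W)$ a \emph{preconditioner of quality $K\ge1$} for $Q$ if
\begin{equation}\label{eq:prec}
\ip{x}{Qx}\ge\norm{Bx}_W^2,\qquad |\ip{x'}{Qx}|\le K\norm{Bx'}_W\norm{Bx}_W\qquad\forall\,x,x'\in\R^n .
\end{equation}
For symmetric $Q$ this means $B^TWB\preceq Q\preceq KB^TWB$. Define
\[
\tau(Q):=\min\{t\in\{1,2,\dots\}\mid \eqref{eq:prec}\mbox{ holds for some }B,W,K\mbox{ with }|B_{ij}|\le2^t,\ K\le2^t\}.
\]
There is no restriction on $W$. Our main result, Theorem \ref{thm:main}, states that if $\tau(Q)$ is finite, then \eqref{eq:VI} can be solved exactly in a number of operations polynomial in $m$, $n$, the bit length of $A$, and $\tau(Q)$. The algorithm finds the preconditioner by itself. The number $\tau(Q)$ equals $1$ for nonnegative diagonal matrices, and for symmetric positive semidefinite matrices it is at most polynomial in the bit length of $Q$. So the theorem covers the classes of \cite{Tardos,GSK,Vegh,CLM}. It also covers every positive definite Hessian whose correlation matrix has least eigenvalue at least $2^{-{\rm poly}(n)}$.

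The family
\[
Q_\varepsilon=\begin{bmatrix}1&\varepsilon\\ \varepsilon&2\varepsilon^2\end{bmatrix},\qquad 0<\varepsilon<1,
\]
shows why the separable theory does not suffice. We have $\tau(Q_\varepsilon)\le3$, while the condition number and the bit length are unbounded. Any exact factorization $Q_\varepsilon=B^TWB$ with $B$ integral has an entry $|B_{ij}|\ge1/(2\varepsilon)$, because $|Q_{12}|\le Q_{22}\max|B_{ij}|$. Rescaling the variables only moves $\varepsilon$ into $A$. Moreover, under the constraint $x_1=\beta$ the form is minimized at $x_2=-\beta/(2\varepsilon)$. Thus the objective-independent proximity estimates \cite{HoSh} on which the separable algorithms rely are false here.

We replace proximity by a counting argument. A full Newton step leads to a point that depends only on the current active set. There may be exponentially many such points, but their distances to the solution in the norm of the preconditioner meet only polynomially many intervals $[2^j,2^{j+1})$ (Theorem \ref{thm:scales}). A method that passes from one Newton point to another and halves the error each time must therefore stop early. The closest precedent for this argument is Radzik's analysis of the one-dimensional Newton method for fractional optimization \cite{Radzik}, from which we take a lemma of Goemans. The idea of crossing empty ranges of scales in one step also underlies the interior-point method of Vavasis and Ye \cite{VY}. We use the separable algorithm of \cite{CLM} as a subroutine.

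Section \ref{sec:scales} proves the counting theorem. Section \ref{sec:alg} gives the algorithm for a known preconditioner, and Section \ref{sec:prec} shows how to find one. Section \ref{sec:birk} specializes to $\Bn$ and bounds the number of iterations of Algorithm {\sc Ssncg2} of \cite{LST}. The last section lists what remains open.

We use the following conventions. An \emph{operation} is an addition, subtraction, multiplication, division or comparison of rational numbers. An algorithm \emph{uses polynomial space} if every number it produces has bit length polynomial in that of the input. Gaussian elimination takes polynomially many operations and uses polynomial space \cite{GLS}. We write $\langle A\rangle$ for the bit length of $A$, and $A_I$ for the rows of $A$ indexed by $I$. The diagonal part of a square matrix $Q$ is $\Diag(Q)$, and the diagonal matrix of a vector $d$ is $\Diag(d)$. The Euclidean projector onto $C$ is $\Pi_C$. A \emph{dyadic interval} is an interval $[2^j,2^{j+1})$ with $j\in\Z$.

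\section{Newton points over polyhedral convex sets}\label{sec:scales}

In this section and the next, $(B,W)$ is a given rational preconditioner of integer quality $K$. We assume that $B\in\Z^{p\times n}$ has full row rank and write $W=\Diag(w)$. By \eqref{eq:prec}, both $Q$ and $Q^T$ vanish on $\Null(B)$. Hence $Q=B^THB$ with $H=(B^\dagger)^TQB^\dagger$, where $B^\dagger$ is the pseudo-inverse. With the dual norm $\norm{\cdot}_*:=\norm{\cdot}_{W^{-1}}$ we have
\begin{equation}\label{eq:H}
\ip{v}{Hv}\ge\norm{v}_W^2,\qquad \norm{Hv}_*\le K\norm{v}_W,\qquad \norm{H^Tv}_*\le K\norm{v}_W .
\end{equation}

For $z\in\R^p$, consider the weighted projection problem
\begin{equation}\label{eq:S}
\min\Big\{\ip{c}{x}+\ip{Hz}{Bx}+\frac12\norm{Bx-z}_W^2\ \Big|\ x\in D\Big\}.
\end{equation}
It has a solution if and only if $D\ne\emptyset$ and no $d$ satisfies $Ad\ge0$, $Bd=0$ and $\ip{c}{d}<0$. This condition does not involve $z$. When it holds, the vector $T(z):=Bx$ is the same for all solutions $x$. We put
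\[
s(z):=z-T(z),\qquad y(z):=Hz-Ws(z),\qquad a(z):=(W+H^T)s(z).
\]
With $y=y(z)$, the optimality condition of \eqref{eq:S} is
\begin{equation}\label{eq:opt}
x\in D,\qquad \ip{c+B^Ty}{x'-x}\ge0\quad\forall\,x'\in D .
\end{equation}
If $s(z)=0$, then $B^Ty=Qx$, so $x$ solves \eqref{eq:VI}. The inequality in the next lemma is a weighted form of the one behind He's projection and contraction method \cite{He}.

\begin{lemma}\label{lem:res}
Problem \eqref{eq:VI} has a solution if and only if \eqref{eq:S} has one. If $x^*$ solves \eqref{eq:VI} and $u^*:=Bx^*$, then for all $z\in\R^p$,
\begin{equation}\label{eq:cut}
\ip{a(z)}{z-u^*}\ge\norm{z-u^*}_W^2+\norm{s(z)}_W^2,\qquad \norm{a(z)}_*\le2K\norm{s(z)}_W .
\end{equation}
Consequently,
\begin{equation}\label{eq:err}
\norm{z-u^*}_W\le2K\norm{s(z)}_W,\qquad \norm{s(z)}_W\le2K\norm{z-u^*}_W .
\end{equation}
\end{lemma}

\begin{proof}
If $(x,y)$ and $(x',y')$ both satisfy \eqref{eq:opt}, adding the two inequalities gives
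\begin{equation}\label{eq:mono}
\ip{y-y'}{Bx-Bx'}\le0 .
\end{equation}
A solution $x^*$ of \eqref{eq:VI} solves \eqref{eq:S} for $z=Bx^*$. Conversely, suppose that \eqref{eq:S} is solvable, and let $\widetilde T$ be the map $T$ obtained with $K^2W$ in place of $W$. For $v=z-z'$, \eqref{eq:mono} and \eqref{eq:H} yield
\[
K^2\norm{\widetilde T(z)-\widetilde T(z')}_W\le\norm{(K^2W-H)v}_*\le\sqrt{K^4-K^2}\,\norm{v}_W .
\]
So $\widetilde T$ is a contraction, and its fixed point gives a solution of \eqref{eq:VI}.

The pair $(x^*,Hu^*)$ satisfies \eqref{eq:opt}. With $e=z-u^*$ and $s=s(z)$, inequality \eqref{eq:mono} reads $\ip{He-Ws}{e-s}\le0$. Expanding it and using \eqref{eq:H} proves \eqref{eq:cut}. The Cauchy--Schwarz inequality then gives \eqref{eq:err}.
\end{proof}

For the rest of this section we fix a solution $x^*$ and put $y^*:=Hu^*$. For $I\subseteq\{1,\dots,m\}$ define
\[
\cU_I:=\{Bx\mid A_Ix=b_I\},\qquad \cY_I:=\{y\mid c+B^Ty\in\Ran(A_I^T)\},\qquad V_I:=B\Null(A_I).
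\]
We call $I$ \emph{admissible} if $\cU_I$ and $\cY_I$ are nonempty. They are then translates of $V_I$ and $V_I^\perp$, respectively.

\begin{lemma}\label{lem:newton}
Let $I$ be admissible. There is a unique $u_I\in\cU_I$ with $Hu_I\in\cY_I$, and
\begin{equation}\label{eq:newton}
\norm{u_I-u}_W\le\norm{Hu-y}_*\qquad\forall\,u\in\cU_I,\ y\in\cY_I .
\end{equation}
If $I$ is the set of constraints active at a solution of \eqref{eq:S}, then $I$ is admissible and
\begin{equation}\label{eq:5K}
\norm{u_I-u^*}_W\le5K\norm{s(z)}_W .
\end{equation}
\end{lemma}

\begin{proof}
We seek $u_I=u+v$ with $v\in V_I$ and $H(u+v)-y\perp V_I$. By the first inequality in \eqref{eq:H}, there is exactly one such $v$. It satisfies $\norm{v}_W^2\le\ip{v}{Hv}=\ip{v}{y-Hu}$, which proves \eqref{eq:newton}.

In the second statement, $T(z)\in\cU_I$, and $y(z)\in\cY_I$ by \eqref{eq:opt}. Since $HT(z)-y(z)=(W-H)s(z)$, we get $\norm{u_I-T(z)}_W\le2K\norm{s(z)}_W$. Now \eqref{eq:5K} follows from \eqref{eq:err} and the triangle inequality.
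\end{proof}

We call $u_I$ the \emph{Newton point} of $I$. It can be computed without multipliers. Let $x$ satisfy $A_Ix=b_I$, and let $P$ be the orthogonal projector onto $\Null(A_I)$. Then
\begin{equation}\label{eq:step}
u_I=B(x+Pd),\qquad\mbox{where $d$ is any solution of } PQPd=-P(Qx+c).
\end{equation}

\begin{remark}
If $B$ and $W$ are identity matrices, then $s(z)=z-\Pi_D(z-Qz-c)$ and $P$ is the HS-Jacobian of \cite[Theorem 1]{LST}. Formula \eqref{eq:step} is then the semismooth Newton step for the equation $s(z)=0$.
\end{remark}

The following lemma is a form of Goemans's lemma on geometrically decreasing sums \cite{Radzik}.

\begin{lemma}\label{lem:goemans}
Let $v\in\R^k$ and $\Delta\ge1$. The set $\{\ip{h}{v}\mid h\in\Z^k,\ \norm{h}_\infty\le\Delta\}$ meets $O(k\log(2k\Delta))$ dyadic intervals.
\end{lemma}

\begin{proof}
Suppose that it meets $q$ intervals $[2^j,2^{j+1})$ whose indices $j$ have the same parity. Choose one vector $h_i$ for each. Each value $\ip{h_i}{v}$ is more than twice the next smaller one, so the $2^q$ subset sums of the $h_i$ are distinct. They are integer vectors with entries bounded by $q\Delta$. Hence $2^q\le(2q\Delta+1)^k$.
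\end{proof}

\begin{theorem}\label{thm:scales}
Let $N=m+n$, let $\nu$ be the number of distinct weights $w_i$, and let $\Delta\ge1$ bound the absolute values of all minors of $[A^T\ B^T]$. Then the set
\[
\{\norm{u_I-u^*}_W\mid I\mbox{ is admissible}\}
\]
meets $O\big(\nu N\log(2N\Delta)\log(2KN\Delta)\big)$ dyadic intervals. The implied constant is absolute.
\end{theorem}

\begin{proof}
Fix an admissible $I$. Let $\rho_1=\dist(u^*,\cU_I)$ in the norm $\norm{\cdot}_W$, let $\rho_2=\dist(y^*,\cY_I)$ in the norm $\norm{\cdot}_*$, and let $\rho=\max\{\rho_1,\rho_2\}$. We claim that
\begin{equation}\label{eq:rho}
\rho/K\le\norm{u_I-u^*}_W\le3K\rho .
\end{equation}
The left inequality holds because $u_I\in\cU_I$ and $Hu_I\in\cY_I$. For the right one, apply \eqref{eq:newton} to the points $u$ and $y$ nearest to $u^*$ and $y^*$. This gives $\norm{u_I-u}_W\le K\rho_1+\rho_2$. The matrix $H$ now enters only through the fixed points $u^*$ and $y^*$.

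Next we write the two distances in dual form. A vector $g$ lies in $V_I^\perp$ if and only if $B^Tg=A_I^Th$ for some $h$. In that case $\ip{g}{u^*-u}=\ip{h}{A_Ix^*-b_I}$ for all $u\in\cU_I$. Therefore
\begin{equation}\label{eq:rho1}
\rho_1=\max\{\ip{h}{A_Ix^*-b_I}\mid B^Tg=A_I^Th,\ \norm{g}_*\le1\}.
\end{equation}
Similarly, if $g=Bh$ and $A_Ih=0$, then $\ip{g}{y^*-y}=\ip{h}{Qx^*+c}$ for all $y\in\cY_I$. Therefore
\begin{equation}\label{eq:rho2}
\rho_2=\max\{\ip{h}{Qx^*+c}\mid g=Bh,\ A_Ih=0,\ \norm{g}_W\le1\}.
\end{equation}

Suppose that $\rho>0$, and consider the problem among \eqref{eq:rho1} and \eqref{eq:rho2} whose value is $\rho$. Write its objective as $\ip{h}{v}$ and its norm as $|g|=(\sum_i\omega_ig_i^2)^{1/2}$, where $\omega_i=1/w_i$ in \eqref{eq:rho1} and $\omega_i=w_i$ in \eqref{eq:rho2}. After padding $h$ with zeros, we may take $v=Ax^*-b$ or $v=Qx^*+c$. Neither vector depends on $I$.

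The linear constraints on $(g,h)$ define a subspace of dimension at most $N$. It is the null space of an integer matrix whose minors are bounded by $\Delta$. By the conformal decomposition into elementary vectors \cite{Rock} and Cramer's rule, a maximizer can be written as
\[
(g,h)=\sum_{l=1}^{N'}\alpha_l(g^l,h^l),\qquad N'\le N,\quad\alpha_l>0 .
\]
Here each $(g^l,h^l)$ is an integer vector in the subspace with entries bounded by $\Delta$, and no coordinate of the sum involves cancellation. Some term has $\alpha_l\ip{h^l}{v}\ge\rho/N$. For this term $g^l\ne0$, since the maximum is finite. Also $\alpha_l|g^l|\le|g|\le1$, since there is no cancellation. Thus
\[
\rho/N\le\ip{h^l}{v}/|g^l|\le\rho .
\]
Let $i$ maximize $\omega_i$ over the support of $g^l$. Integrality gives $\sqrt{\omega_i}\le|g^l|\le N\Delta\sqrt{\omega_i}$. Together with \eqref{eq:rho}, this shows that $\norm{u_I-u^*}_W$ is within a factor $3KN\Delta$ of $\ip{h^l}{v}/\sqrt{\omega_i}$.

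There are two choices of $v$, and for each of them $\nu$ choices of $\omega_i$. By Lemma \ref{lem:goemans}, all numbers of the last form meet $O(\nu N\log(2N\Delta))$ dyadic intervals. Allowing the factor $3KN\Delta$ multiplies this count by $O(\log(2KN\Delta))$.
\end{proof}

\section{An exact algorithm for a given preconditioner}\label{sec:alg}

We solve \eqref{eq:S} by the following result of Cui, Li and Miao.

\begin{proposition}[{\cite[Theorem 1.1]{CLM}}]\label{prop:CLM}
Let $C$ be an integer matrix, and let $q\ge0$, $f$ and $g$ be rational vectors. The problem
\[
\min\Big\{\frac12\sum_iq_ix_i^2+\ip{f}{x}\ \Big|\ Cx=g,\ x\ge0\Big\}
\]
can be solved exactly, or shown to be infeasible or unbounded, in polynomial space. The number of operations is polynomial in the dimensions of $C$ and $\langle C\rangle$.
\end{proposition}

To put \eqref{eq:S} in this form, split $x$ into two nonnegative vectors, add slack variables, and write $Bx-v^++v^-=z$ with $v^\pm\ge0$. Replace the quadratic term by $\frac12\norm{v^+}_W^2+\frac12\norm{v^-}_W^2$. The constraint matrix involves only $\pm A$, $\pm B$ and unit entries.

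\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Pn}: A preconditioned Newton algorithm for \eqref{eq:VI}.}\\[4pt]
Set $z^0=0$ and $\varepsilon=1/(20K^2)$. For $k=0,1,\dots$, do the following.
\begin{description}
\item[Step 1.] Solve \eqref{eq:S} with $z=z^k$. If it has no solution, report that \eqref{eq:VI} has none. If $s(z^k)=0$, return the solution found.
\item[Step 2.] Find a point $z$ with $\norm{s(z)}_W\le\varepsilon\norm{s(z^k)}_W$.
\item[Step 3.] Let $I$ be the active set at a solution of \eqref{eq:S} for this $z$. Compute $z^{k+1}=u_I$ from \eqref{eq:step}.
\end{description}}}
\med\smallskip

Step 2 could be carried out by iterating the contraction of Lemma \ref{lem:res}, at a cost polynomial in $K$. To obtain a cost polynomial in $\log K$ we use the ellipsoid method, as L\"uthi \cite{Luthi} did for monotone variational inequalities. One difficulty arises. The natural coordinates are $\sqrt{w_i}\,z_i$ up to a common factor, and our operations do not provide even rough square roots of arbitrary numbers. We therefore read the scale of each coordinate from a residual, at the moment when that coordinate first matters.

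We need the following property of the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS}. Given rationals $0<\varrho<R$, it generates rational points $\xi$ and receives a nonzero rational vector $\tilde a$ for each of them. Suppose that a ball of radius $\varrho$, contained in $\{\xi'\mid\norm{\xi'}\le R\}$, lies in all the halfspaces $\{\xi'\mid\ip{\tilde a}{\xi'-\xi}\le0\}$. Then the number and the bit lengths of the points are polynomially bounded in the dimension and the bit lengths of $\varrho$ and $R$. The work is polynomial in these quantities and the bit lengths of the vectors received.

\begin{proposition}\label{prop:inner}
Step 2 can be carried out with ${\rm poly}(m,n,\langle A\rangle,\langle B\rangle,\log(2K))$ operations. All numbers that occur have bit length polynomial in that of the data and $z^k$.
\end{proposition}

\begin{proof}
Let $r=\norm{s(z^k)}_W>0$; the algorithm uses only $r^2$. Put $\eta=\varepsilon^2/(4Kp)$. We maintain a set $J\subseteq\{1,\dots,p\}$, initially empty, and numbers $\theta_i>0$ with
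\begin{equation}\label{eq:theta}
r^2\le w_i\theta_i^2\le4r^2\qquad(i\in J).
\end{equation}
For $\xi\in\R^J$, let $z(\xi)$ be obtained from $z^k$ by adding $\xi_i\theta_i$ to each coordinate $i\in J$. Define $\xi^*_i=(u^*_i-z^k_i)/\theta_i$ for $i\in J$. By \eqref{eq:err}, $\norm{z^k-u^*}_W\le2Kr$, and so $\norm{\xi^*}\le2K$.

Run the ellipsoid method in $\R^J$ with $R=3K$ and $\varrho=\varepsilon^2/(260K^3)$. If $J=\emptyset$, the only point to examine is $z^k$. When $\norm{\xi}>3K$, supply $\tilde a=\xi$. Otherwise, compute $s$ and $a$ at $z=z(\xi)$. Then $\norm{z-u^*}_W\le8Kr$, and Lemma \ref{lem:res} gives $\norm{a}_*\le32K^3r$. There are three cases.

(i) If $\norm{s}_W\le\varepsilon r$, Step 2 is complete.

(ii) Suppose that $a_i^2/w_i\ge\eta^2r^2$ for some $i\notin J$. Then $\theta=|a_i|/w_i$ satisfies
\[
\eta^2r^2\le w_i\theta^2\le(32K^3)^2r^2 .
\]
Doubling or halving $\theta$ at most $O(\log(2pK))$ times gives a number $\theta_i$ that satisfies \eqref{eq:theta}. Add $i$ to $J$ and restart the ellipsoid method. This happens at most $p$ times.

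(iii) Otherwise, \eqref{eq:cut} gives $\ip{a}{z-u^*}\ge\varepsilon^2r^2$. The coordinates outside $J$ contribute at most $\sqrt p\,\eta r\cdot2Kr\le\varepsilon^2r^2/2$. Hence $\bar a:=(a_i\theta_i/r^2)_{i\in J}$ satisfies
\[
\ip{\bar a}{\xi-\xi^*}\ge\varepsilon^2/2,\qquad\norm{\bar a}\le64K^3 .
\]
In particular $J\ne\emptyset$. By bisection, find a dyadic vector $\tilde a$ with $O(\log(2pK))$ bits per entry and $\norm{\tilde a-\bar a}\le\varepsilon^2/(20K)$, and supply it. Since $\norm{\xi-\xi^*}\le5K$, we have $\ip{\tilde a}{\xi-\xi^*}\ge\varepsilon^2/4$ and $\norm{\tilde a}\le65K^3$.

Every halfspace supplied contains the ball of radius $\varrho$ about $\xi^*$. So each run reaches case (i) or (ii) after polynomially many steps. Proposition \ref{prop:CLM} bounds the cost of a step.

It remains to bound the bit lengths of the $\theta_i$. If $I$ is the active set at the computed solution of \eqref{eq:S}, then $T(z)$ is the unique $u\in\cU_I$ with $Hz+W(u-z)\in\cY_I$. For fixed $I$ this is an affine function of $z$ whose coefficients have polynomial bit length. Thus each new $\theta_i$ is an affine function of the earlier ones, again with coefficients of polynomial bit length. The $\theta_i$ therefore solve a triangular system of at most $p$ such equations, and Cramer's rule bounds their bit lengths.
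\end{proof}

\begin{theorem}\label{thm:given}
Let $(B,W)$ be a rational preconditioner of integer quality $K$ for $Q$, with $B$ of full row rank. In the notation of Theorem \ref{thm:scales}, Algorithm {\sc Pn} stops after
\[
O\big(\nu N\log(2N\Delta)\log(2KN\Delta)\big)
\]
Newton steps. It returns an exact solution of \eqref{eq:VI} or correctly reports that there is none. It takes ${\rm poly}(m,n,\langle A\rangle,\langle B\rangle,\log(2K))$ operations and uses polynomial space.
\end{theorem}

\begin{proof}
The output is correct by Lemma \ref{lem:res} and the sentence following \eqref{eq:opt}. If a solution exists, then \eqref{eq:5K} and \eqref{eq:err} give
\[
\norm{z^{k+1}-u^*}_W\le5K\varepsilon\norm{s(z^k)}_W\le\tfrac12\norm{z^k-u^*}_W .
\]
The points $z^1,z^2,\dots$ are Newton points, and their nonzero errors lie in distinct dyadic intervals. Theorem \ref{thm:scales} bounds their number. Once the error is zero, Step 1 stops by \eqref{eq:err}.

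The number $\log\Delta$ can be taken polynomial in $\langle A\rangle+\langle B\rangle$. Each $z^k$ is determined by an index set and the data through a linear system, so its bit length has a polynomial bound that does not depend on $k$. Proposition \ref{prop:inner} completes the proof.
\end{proof}

\section{Finding a preconditioner}\label{sec:prec}

We first record some classes of matrices for which $\tau$ is small.

\begin{proposition}\label{prop:tau}
\begin{enumerate}
\item[(a)] If $Q$ is symmetric and diagonally dominant with nonnegative diagonal, then $\tau(Q)=1$.
\item[(b)] If $Q$ is symmetric and $Q\succeq\lambda\Diag(Q)\succeq0$ with $0<\lambda\le1$, then $\tau(Q)\le1+\log_2(n/\lambda)$.
\item[(c)] For all $\alpha_k\ge0$, $\tau(\sum_k\alpha_kQ_k)\le\max_k\tau(Q_k)$.
\item[(d)] Let $Q$ be rational and $S=(Q+Q^T)/2$. Then $\tau(Q)<\infty$ if and only if $S\succeq0$ and $\Null(S)\subseteq\Null(Q)$. In this case $\tau(Q)\le{\rm poly}(\langle Q\rangle)$.
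\end{enumerate}
\end{proposition}

\begin{proof}
In (a), $Q$ is a nonnegative combination of matrices $vv^T$, where $v$ is a unit coordinate vector or a sum or difference of two of them. For (b), use $Q\preceq n\Diag(Q)$. For (c), stack the preconditioners, multiply their weights by $\alpha_k$, and apply the Cauchy--Schwarz inequality.

The conditions in (d) follow from \eqref{eq:prec}. Conversely, if they hold, symmetric elimination gives $S=B^TWB$ with $B$ integral and of full row rank. Both $Q$ and $Q^T=2S-Q$ vanish on $\Null(B)$, so $Q=B^THB$. The matrices $B$, $W$ and $H$ have polynomial bit length, and this bounds $\log K$.
\end{proof}

Part (c) applies, for instance, to finite element stiffness matrices whose element matrices are uniformly equivalent to graph Laplacians \cite{BHV}. The coefficients multiplying the elements may be arbitrary.

To find a preconditioner, we look for large gaps between consecutive Cholesky pivots. At such a gap, the leading Cholesky vectors must nearly span a subspace with a small integer basis. That subspace can be recovered by rounding.

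\begin{proposition}\label{prop:find}
Given a rational matrix $Q$ with $\tau(Q)<\infty$, one can compute a rational preconditioner $(B,W)$ of integer quality $K$ such that $B$ has full row rank and $\langle B\rangle+\log K\le{\rm poly}(n,\tau(Q))$. This takes ${\rm poly}(n,\tau(Q))$ operations and polynomial space.
\end{proposition}

\begin{proof}
We may assume $Q\ne0$. Suppose first that we know an integer $t\ge\tau(Q)$. Write $X\sim Y$ if $\Lambda^{-1}Y\preceq X\preceq\Lambda Y$, where $\log_2\Lambda$ is bounded by a fixed polynomial in $n$ and $t$. By the definition of $\tau$, there is a matrix
\[
L=\sum_{i=1}^{q}\gamma_iv_iv_i^T,\qquad\gamma_1\ge\dots\ge\gamma_q>0,\quad v_i\in\Z^n,\quad\norm{v_i}_\infty\le2^t,
\]
whose factors form a preconditioner of quality $2^t$. By Carath\'eodory's theorem we may assume $q\le n^2$. Let $S=(Q+Q^T)/2$, so that $S\sim L$, and let $p$ be their common rank.

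A \emph{flag} $R=(R_1,\dots,R_p)$ is a sequence of orthogonal projectors onto nested subspaces of dimensions $1,\dots,p$. For $d_1\ge\dots\ge d_p>d_{p+1}=0$, put
\[
\Phi(d,R)=\sum_{k=1}^p(d_k-d_{k+1})R_k .
\]
The nonzero eigenvalues of this matrix are $d_1,\dots,d_p$.

The nonzero eigenvalues of an integral positive semidefinite matrix are at most its trace, and their product is a positive integer. Hence each partial sum $\sum_{i\le j}v_iv_i^T$ is equivalent, in the sense of $\sim$, to the projector onto its range. Summation by parts now gives
\begin{equation}\label{eq:flagL}
L\sim\Phi(\omega,R^0).
\end{equation}
Here $R_k^0$ projects onto the span of the first $k$ vectors $v_i$ that increase the rank, and $\omega_k$ is the weight of the last of them.

Compute $S=\sum_{k=1}^pd_kl_kl_k^T$ by symmetric elimination, always pivoting on the largest diagonal entry. Then $d_1\ge\dots\ge d_p>0$ and $\norm{l_k}_\infty\le1$. The matrix $[l_1\cdots l_k]$ contains a unit triangular submatrix of order $k$, so its singular values lie between $(n2^n)^{-1}$ and $n$. Let $R_k$ project onto its range. Summation by parts gives $S\sim\Phi(d,R)$. Thus we can fix an integer $\Lambda=2^{{\rm poly}(n,t)}$ such that
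\[
\Lambda^{-1}\Phi(\omega,R^0)\preceq\Phi(d,R)\preceq\Lambda\Phi(\omega,R^0)
\]
and all entries of all $R_k^0$ have denominators at most $\Lambda$. Comparing eigenvalues gives $\Lambda^{-1}d_k\le\omega_k\le\Lambda d_k$. If $x$ is a unit vector with $R_k^0x=0$, then
\[
d_k\norm{R_kx}^2\le\ip{x}{\Phi(d,R)x}\le\Lambda\omega_{k+1}\le\Lambda^2d_{k+1}.
\]
Since $R_k$ and $R_k^0$ have the same rank, it follows that
\begin{equation}\label{eq:angle}
\norm{R_k-R_k^0}=\norm{R_k-R_kR_k^0}\le\Lambda\sqrt{d_{k+1}/d_k}.
\end{equation}

Call $k$ a \emph{gap} if $d_{k+1}\le(8\Lambda^3)^{-2}d_k$; in particular $p$ is a gap. At a gap, \eqref{eq:angle} and bisection give dyadic approximations to the entries of $R_k^0$ with error at most $1/(4\Lambda^2)$. Continued fractions then recover $R_k^0$ exactly \cite[Section 5.1]{GLS}. From integer multiples of the columns of these matrices, choose the $p$ rows of $B$ so that the first $k$ rows span $\Ran(R_k^0)$ whenever $k$ is a gap. Then $\langle B\rangle\le{\rm poly}(n,t)$.

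Let $R'$ be the flag defined by the rows of $B$. Let $\bar d_k=d_{k'}$, where $k'$ is the first gap with $k'\ge k$. Then $\bar d_k\le d_k\le(8\Lambda^3)^{2n}\bar d_k$, and $\Phi(\bar d,\cdot)$ involves only the projectors at gaps. Arguing as for \eqref{eq:flagL}, we obtain
\[
B^T\Diag(d)B\sim\Phi(d,R')\sim\Phi(\bar d,R')=\Phi(\bar d,R^0)\sim\Phi(\omega,R^0)\sim L .
\]
Let $\Lambda'=2^{{\rm poly}(n,t)}$ bound the overall factor in this chain. Then $W=\Diag(d)/\Lambda'$ and $K=2^t(\Lambda')^2$ satisfy \eqref{eq:prec}.

If $\tau(Q)$ is unknown, try $t=1,2,\dots$, and abandon an attempt when one of its steps fails. A candidate is verified by elimination, through the conditions
\[
Q=B^THB,\qquad H+H^T\succeq2W,\qquad H^TW^{-1}H\preceq K^2W .
\]
The attempt with $t=\tau(Q)$ succeeds. By Proposition \ref{prop:tau}(d), all bit lengths are polynomial in $\langle Q\rangle$.
\end{proof}

\begin{theorem}\label{thm:main}
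Let $A\in\Z^{m\times n}$, and let $Q$, $b$ and $c$ be rational with $\tau(Q)<\infty$. There is a deterministic algorithm that, given only these data, finds an exact solution of \eqref{eq:VI} or decides that there is none. It takes
\[
{\rm poly}\big(m,n,\langle A\rangle,\tau(Q)\big)
\]
operations and uses polynomial space. In particular, this holds for the convex QP problem \eqref{eq:QP}.
\end{theorem}

\begin{proof}
Combine Proposition \ref{prop:find} and Theorem \ref{thm:given}. The space bound and the last assertion follow from Proposition \ref{prop:tau}(d).
\end{proof}

The algorithm is therefore strongly polynomial on every class of problems for which $\langle A\rangle$ and $\tau(Q)$ are polynomially bounded in the dimensions. A very small relative change of the diagonal puts any positive semidefinite Hessian into such a class.

\begin{corollary}\label{cor:delta}
Let $Q$ be any rational symmetric positive semidefinite matrix, and let $\delta\in(0,1]$ be rational. Problem \eqref{eq:QP} with $Q$ replaced by $Q+\delta\Diag(Q)$ can be solved exactly, or shown to have no solution, with ${\rm poly}(m,n,\langle A\rangle,\log(2/\delta))$ operations and polynomial space.
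\end{corollary}

\begin{proof}
The new Hessian satisfies Proposition \ref{prop:tau}(b) with $\lambda=\delta/2$.
\end{proof}

\begin{remark}
The corollary concerns the perturbed problem, and makes no claim on the distance between its solution and that of \eqref{eq:QP}. A bound independent of $\tau(Q)$ in Theorem \ref{thm:main} would apply to $\min\{\norm{Cx-g}^2\mid x\ge0\}$ for every $C$. As observed in \cite{CLM}, this would make linear programming strongly polynomial.
\end{remark}

\section{Quadratic programs over the Birkhoff polytope}\label{sec:birk}

In this section the variable is a matrix $X\in\R^{n\times n}$, with the Frobenius norm, and $D=\Bn$. We write each row or column equation as two inequalities. The constraint matrix is totally unimodular. Consider
\begin{equation}\label{eq:BQP}
\min\Big\{\frac12\ip{X}{\cQ X}+\ip{G}{X}\ \Big|\ X\in\Bn\Big\},
\end{equation}
where $\cQ$ is self-adjoint and positive semidefinite.

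\begin{corollary}\label{cor:birk}
Let all data be rational. If $\cQ\succeq\lambda\Diag(\cQ)$ with $0<\lambda\le1$, then \eqref{eq:BQP} can be solved exactly with ${\rm poly}(n,\log(2/\lambda))$ operations. For arbitrary $\cQ\succeq0$ and $\sigma>0$, the problem obtained by adding $\frac1{2\sigma}\norm{X-\widehat X}^2$ to the objective can be solved exactly with ${\rm poly}(n,\log(2+\sigma\norm{\cQ}))$ operations, where $\norm{\cQ}$ is the operator norm.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}. Use Proposition \ref{prop:tau}(b) in the first case, and a multiple of the identity $\cI$ as preconditioner in the second.
\end{proof}

The second problem is the one solved in each iteration of the augmented Lagrangian method of \cite[Section 4]{LST}. We now show that the Newton method used there has a global iteration bound of its own. For a closed convex set $C$, let
\[
\vartheta_C(Z)=\max_{X\in C}\Big\{\ip{Z}{X}-\frac12\norm{X}^2\Big\},
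\]
so that $\nabla\vartheta_C=\Pi_C$. Up to a constant, the subproblem in \cite{LST} is
\begin{equation}\label{eq:psi}
\min\Big\{\psi(Y):=\frac12\ip{Y}{\cQ Y}+\frac1\sigma\vartheta_{\Bn}\big(\widehat X-\sigma(\cQ Y+G)\big)\ \Big|\ Y\in\Ran(\cQ)\Big\}.
\end{equation}
With exact linear solves, Algorithm {\sc Ssncg2} of \cite{LST} computes $E\in\Ran(\cQ)$ from
\[
(\cQ+\sigma\cQ\cP_j\cQ)E=-\nabla\psi(Y^j),
\]
where $\cP_j$ is the HS-Jacobian of $\Pi_{\Bn}$ at $Z_j:=\widehat X-\sigma(\cQ Y^j+G)$. It then sets $Y^{j+1}=Y^j+\alpha E$ for the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\[
\psi(Y^j+\alpha E)\le\psi(Y^j)+\mu\alpha\ip{\nabla\psi(Y^j)}{E}.
\]
The parameters $\mu\in(0,1/2)$ and $\beta\in(0,1)$ are fixed.

\begin{theorem}\label{thm:ssn}
Let $\kappa=1+\sigma\norm{\cQ}$. For all real $G$ and $\widehat X$, and every starting point in $\Ran(\cQ)$, Algorithm {\sc Ssncg2} with exact linear solves reaches the exact solution of \eqref{eq:psi} in $O(\kappa^2n^2\log^3(2n\kappa))$ iterations. The implied constant depends only on $\mu$ and $\beta$.
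\end{theorem}

\begin{proof}
Put $\cS=(\sigma\cQ)^{1/2}$, $c=\sigma G-\widehat X$ and $\xi=\cS Y$. The iteration becomes the same damped Newton method for
\[
\phi(\xi)=\frac12\norm{\xi}^2+\vartheta_{\Bn}(-c-\cS\xi),
\]
with Newton operator $\cI+\cS\cP_j\cS$. The function $\phi$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. The Newton operator lies between $\cI$ and $\kappa\cI$.

We use Section \ref{sec:scales} with $B=W=\cI$, $H=\cI+\cS^2$ and $K=\kappa$; the proofs there do not require the data or $K$ to be rational. Let $X^*$ be the solution of the corresponding problem \eqref{eq:VI}. The minimizer of $\phi$ is $\xi^*=\cS X^*$. At iteration $j$, let $X_j=\Pi_{\Bn}(Z_j)$, let $I$ be its active set, and let $U_j$ be the Newton point of $I$. Write $d$ for the Newton direction, and put
\[
e_j=\norm{\xi_j-\xi^*},\qquad\rho_j=\norm{U_j-X^*}.
\]
We prove three estimates.

First, apply \eqref{eq:newton} with $u=X_j$ and $y=X_j+\cS\xi_j$. This gives $\norm{U_j-X_j}\le\norm{\cS\nabla\phi(\xi_j)}\le\kappa^{3/2}e_j$. Also $\norm{X_j-X^*}\le\sqrt\kappa\,e_j$. Hence
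\begin{equation}\label{eq:s1}
\rho_j\le2\kappa^{3/2}e_j .
\end{equation}

Second, we have $-\ip{\nabla\phi(\xi_j)}{d}\ge\max\{\norm{d}^2,\norm{\nabla\phi(\xi_j)}^2/\kappa\}$. Every $\alpha\le1/\kappa$ passes the line search, so the accepted step is at least $\beta/\kappa$. Each iteration therefore multiplies $\phi-\min\phi$ by at most $1-2\mu\beta/\kappa^2$, and
\begin{equation}\label{eq:s2}
e_{j+l}^2\le\kappa(1-2\mu\beta/\kappa^2)^le_j^2 .
\end{equation}

Third, we claim that
\begin{equation}\label{eq:s3}
e_{j+1}\le\Big(1+\frac{2}{1-2\mu}\Big)\kappa^{3/2}\rho_j .
\end{equation}
Since $X_j=\Pi_{\cU_I}(Z_j)$ and $\cP_j$ projects onto $V_I$, the quadratic model at $\xi_j$ is
\[
q(\xi)=\frac12\norm{\xi}^2+\vartheta_{\cU_I}(-c-\cS\xi).
\]
Its minimizer is $\xi_j+d=\cS U_j$. Let $Z'=-c-\cS^2U_j$ and $X'=\Pi_{\Bn}(Z')$, and note that $U_j=\Pi_{\cU_I}(Z')$. We have $\ip{Z_j-X_j}{X'-U_j}=\ip{Z_j-X_j}{X'-X_j}\le0$. Therefore
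\begin{align*}
(\phi-q)(\xi_j+d)&=\ip{Z'-U_j}{X'-U_j}-\tfrac12\norm{X'-U_j}^2\\
&\le\ip{(Z'-U_j)-(Z_j-X_j)}{X'-U_j}\\
&=-\ip{(\cI-\cP_j)\cS d}{X'-U_j}\ \le\ \kappa^{3/2}\norm{d}\rho_j .
\end{align*}
The last step uses $\norm{X'-U_j}\le\norm{\cS^2(U_j-X^*)}+\rho_j\le\kappa\rho_j$. Since $q(\xi_j+d)=\phi(\xi_j)+\frac12\ip{\nabla\phi(\xi_j)}{d}$, the unit step is accepted whenever $\kappa^{3/2}\rho_j\le(\frac12-\mu)\norm{d}$. In that case $e_{j+1}\le\sqrt\kappa\,\rho_j$. In the opposite case, \eqref{eq:s3} follows from $e_{j+1}\le\sqrt\kappa\,\rho_j+\norm{d}$.

By \eqref{eq:s1}--\eqref{eq:s3}, there is $l=O(\kappa^2\log(2\kappa))$ such that $\rho_{j+l}\le\rho_j/2$ for all $j$. Theorem \ref{thm:scales} applies with $\nu=\Delta=1$ and $N=O(n^2)$. So only $O(n^2\log^2(2n\kappa))$ of the numbers $\rho_0,\rho_l,\rho_{2l},\dots$ are nonzero. When $\rho_j=0$, estimate \eqref{eq:s3} gives $\xi_{j+1}=\xi^*$.
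\end{proof}

\section{Conclusion}

We have shown that a Tardos-type bound for convex QP needs only spectral equivalence of the Hessian to a matrix $B^TWB$ with $B$ integral and of small bit length. The loss is polynomial in the logarithm of the equivalence factor. The proof counts the orders of magnitude of the errors of Newton points, and the same count gives a global bound for an existing semismooth Newton method.

The results are theoretical. Algorithm {\sc Pn} uses exact arithmetic and the ellipsoid method, and we have not tested it numerically. Theorem \ref{thm:ssn} does not cover inexact linear solves. It also remains open whether exact QP can be reduced to linear programming in strongly polynomial time without any hypothesis on $A$ and $Q$.

\end{document}
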